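\documentclass[twocolumn]{autart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\us}{u^{\mathrm{s}}}
\newcommand{\ug}{\underline{g}}
\newtheorem{stan_assum}{Standing Assumption}

\begin{document}

\begin{frontmatter}

\title{The dither amplitude can switch extremum seeking from the generalized Nash equilibrium to the social optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the extremum seeking scheme of Krila\v{s}evi\'c and Grammatico for strongly monotone games with compact local constraints and affine coupling constraints, and ask what the agents learn when the coordinator uses a large gain. First, if the dither is small and nonresonant and the step size of the agents is much smaller still, every solution approaches a neighborhood of the variational generalized Nash equilibrium. No upper bound on the gain and no excitation assumption are needed. For large gains, decisions that start strictly feasible stay feasible at all times, dither included. Second, if the dither amplitude is a small multiple of the step size, the dual variable passes the dither of each agent to the others. For slowly forgetting estimators, and under nondegeneracy and monotonicity conditions on a face of the feasible set, an open set of solutions then approaches a neighborhood of an explicit conjectural equilibrium. Third, for a class of aggregative games with binding constraints and strongly convex social cost, this equilibrium tends to the social optimum as the gain grows. We illustrate the switch between the two outcomes in connectivity control and demand-side management.
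\end{abstract}

\end{frontmatter}

\section{Introduction}

Agents that share a limited resource, such as a power line or a communication range, often know their costs only through measurements. In extremum seeking control (ESC), each of them estimates a gradient by adding a dither to its decision, while a coordinator prices the resource. The intended outcome is the variational generalized Nash equilibrium (v-GNE) \cite{FK}, whose total cost can be far from the social optimum \cite{Kul}.

The ESC scheme of Krila\v{s}evi\'c and Grammatico \cite{KG} has two distinctive features. The dither enters inside the projection, so it is part of the decision that the coordinator observes. Moreover, the coordinator reacts to the velocity of the decisions. The scheme is studied in \cite{KG} for a small coordinator gain, but an operator who cares about the constraints would prefer a large one. In that case, the price may respond to the dither of one agent and move all the others. We ask what the agents learn then.

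\emph{Literature review:} ESC was applied to Nash equilibrium seeking in \cite{FKB}. Coupling constraints were added in \cite{KG}, with the estimator of Guay and Dochain \cite{GD} and under a persistence of excitation (PE) assumption on closed-loop signals. Later ESC schemes \cite{KG2}, \cite{XCW} and payoff-based algorithms \cite{TK} also enforce the coupling constraints only asymptotically. Feasibility at all times is available for flows that use exact gradients and control barrier functions \cite{AC}, \cite{MLP}. Their recursive variant in \cite{AC}, which replaces a quadratic program with fast multiplier dynamics, is practically safe, i.e., safe up to a tunable violation. With zero-order information, practical safety is obtained in \cite{WCS} for a single optimizer that solves a quadratic program online and may have unknown constraints.

It is classical that feedback can bias identification \cite{FL}. In games, Light and Wang \cite{LW} show that sellers with correlated price experiments learn a conjectural variations equilibrium, with the correlation taken as given. Related biases explain supra-competitive prices in \cite{BFW}, and in \cite{Tang} an ESC player creates one on purpose by copying the dither of a rival. Thus, the principle that correlated probing produces conjectures is not ours. Here, however, the dithers are uncorrelated and everybody follows the protocol. Any correlation is created by the coordinator, it is shaped by the constraints, and it depends on the dither amplitude.

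\emph{Contribution:} We analyze the scheme of \cite{KG}, with common gains and sinusoidal dithers, in two regimes.
\begin{itemize}
\item When a small dither dominates the step size, we prove global practical convergence to the v-GNE, uniformly in arbitrarily large coordinator gains and without assuming PE. For large gains and strictly feasible initial decisions, the constraints hold \emph{exactly} at all times (Theorem~\ref{thm:1}). This extends to fast, exponentially stable dynamical agents. To our knowledge, no earlier ESC result for games with coupling constraints has this guarantee. It needs neither a quadratic program over the coupling constraints nor their tightening.
\item When the step size dominates the dither, we identify a conjectural equilibrium that practically attracts an open set of persistently excited solutions, under local conditions on a binding face (Theorem~\ref{thm:2}).
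\item For the aggregative games of Assumption~\ref{as:agg}, this equilibrium tends to the social optimum as the gain grows. With identical gains, two dither amplitudes then steer the same selfish agents to the v-GNE, globally, and to the social optimum, from an open set of initial states (Theorem~\ref{thm:3}). No cost value is ever communicated.
\end{itemize}

\emph{Notation:} $\n{\cdot}$ is the Euclidean or induced norm, $\mathbb{B}$ the closed unit ball, $\mathbf{1}$ the vector of ones and $\mathrm{i}$ the imaginary unit. Inequalities and maxima of vectors are entrywise. The operator $\col$ stacks vectors, and $\proj_S$ projects onto a closed convex set $S$. The vector $u_{-i}$ collects the decisions of all agents but $i$. The mean of a periodic signal $X$ is $\langle X\rangle$.

\section{Multi-agent game and learning scheme}

Each agent $i\in\mathcal{I}\coloneqq\{1,\dots,N\}$ chooses $u_i\in\Omega_i\subset\R^{m_i}$ and has a cost $J_i(u)$, where $u\coloneqq\col((u_i)_{i\in\mathcal I})\in\R^m$. With $\Omega\coloneqq\Omega_1\times\dots\times\Omega_N$, $A\in\R^{q\times m}$ and $b\in\R^q$, the feasible set and the pseudo-gradient are
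\begin{align*}
\mathcal{U}&\coloneqq\{u\in\Omega\mid Au\le b\},\\
F(u)&\coloneqq\col\big((\nabla_{u_i}J_i(u))_{i\in\mathcal I}\big).
\end{align*}

\begin{stan_assum}[Regularity]
The sets $\Omega_i$ are compact and convex, $A$ has no zero row, and $Au^\circ<b$ for some $u^\circ\in\operatorname{int}\Omega$. The functions $J_i:\R^m\to\R$ are of class $C^2$, and $F$ is $\mu$-strongly monotone on $\Omega$, with $\mu>0$.
\end{stan_assum}

The v-GNE is the unique $u^*\in\mathcal U$ such that $F(u^*)^\top(u-u^*)\ge0$ for all $u\in\mathcal U$. By the KKT conditions, there is $\lambda^*\ge0$ with $\lambda^{*\top}(Au^*-b)=0$ and $(u-u^*)^\top(F(u^*)+A^\top\lambda^*)\ge0$ on $\Omega$. Hence, for all $u\in\Omega$,
\begin{equation}\label{eq:kkt}
(u-u^*)^\top F(u)+\lambda^{*\top}(Au-b)\ge\mu\n{u-u^*}^2 .
\end{equation}
A \emph{social optimum} is a minimizer of $J\coloneqq\sum_iJ_i$ over $\mathcal U$.

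The control law of \cite{KG}, with step size $\gamma>0$, coordinator gain $\gamma_0>0$ and dither $a\delta(t)$ of amplitude $a>0$, is
\begin{subequations}\label{eq:law}
\begin{align}
\dot u&=-u+\proj_\Omega\big(u-\gamma(\hat\theta^1+A^\top\lambda)+a\delta\big),\label{eq:primal}\\
\dot\lambda&=-\lambda+\proj_{\R^q_{\ge0}}\big(\lambda+\gamma_0(Au-b+2A\dot u)\big).\label{eq:dual}
\end{align}
\end{subequations}
We call $k\coloneqq\gamma\gamma_0$ the \emph{loop gain}. The vector $\hat\theta^1\coloneqq\col((\hat\theta_i^1)_{i\in\mathcal I})$ is meant to estimate $F(u)$. Agent $i$ computes $\hat\theta_i=\col(\hat\theta^0_i,\hat\theta^1_i)\in\R^{1+m_i}$ from a measurement $y_i$ of its cost, via $e_i\coloneqq y_i-\hat l_i$ and
\begin{equation}\label{eq:est}
\begin{aligned}
\dot{\hat l}_i&=[1,\dot u_i^\top]\hat\theta_i+Ke_i+c_i^\top\dot{\hat\theta}_i,\\
\dot c_i&=-Kc_i+\col(1,\dot u_i),\qquad \dot{\hat\eta}_i=-K\hat\eta_i,\\
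\dot\Sigma_i&=c_ic_i^\top-\rho\Sigma_i+\sigma a^2I,\\
\dot{\hat\theta}_i&=\Sigma_i^{-1}\big(c_i(e_i-\hat\eta_i)-\sigma a^2\hat\theta_i\big),
\end{aligned}
\end{equation}
where $K,\rho,\sigma>0$. Compared with \cite{KG}, all agents use the same gains, the regularization weight is written as $\sigma a^2$, and the set of admissible estimates is the whole space. A state is \emph{admissible} if $u\in\Omega$, $\lambda\ge0$ and each $\Sigma_i$ is symmetric positive definite. Solutions start from admissible states at $t=0$.

\begin{stan_assum}[Nonresonant dither]\label{as:dither}
The signal $\delta(t)=\col(\sin\omega_1t,\dots,\sin\omega_mt)$ has distinct positive frequencies and a period $T$. For each $i\in\mathcal I$ there is $\bar\omega_i>0$ such that $\omega_j$ is an odd multiple of $\bar\omega_i$ if and only if coordinate $j$ belongs to agent $i$.
\end{stan_assum}

For instance, agent $i$ may use $2^i,3\cdot2^i,5\cdot2^i,\dots$

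The estimator has a simpler form. With $\Lambda_i\coloneqq\diag(1,aI_{m_i})$, define
\begin{align*}
\varphi_i&\coloneqq\Lambda_i^{-1}c_i,& z_i&\coloneqq(e_i-\hat\eta_i+c_i^\top\hat\theta_i)/a,\\
S_i&\coloneqq\rho\Lambda_i^{-1}\Sigma_i\Lambda_i^{-1},& \vartheta_i&\coloneqq\col(\hat\theta_i^0/a,\hat\theta_i^1).
\end{align*}
Differentiation along \eqref{eq:est} gives
\begin{equation}\label{eq:reg}
\begin{aligned}
\dot\varphi_i&=-K\varphi_i+\col(1,\dot u_i/a),\\
\dot z_i&=-Kz_i+\dot y_i/a,\\
\dot S_i&=\rho\big(\varphi_i\varphi_i^\top-S_i+\sigma\diag(a^2,I_{m_i})\big),\\
\tfrac{d}{dt}(S_i\vartheta_i)&=\rho(\varphi_iz_i-S_i\vartheta_i).
\end{aligned}
\end{equation}
Thus, $\hat\theta_i^1$ is the slope in a ridge regression, with forgetting rate $\rho$, of the filtered cost on the filtered decision of agent $i$.

\section{Generalized Nash equilibrium learning with a dominant dither}

\subsection{Static agents}

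In this section, $\gamma$ is chosen after $a$. We allow for measurement errors, which will cover dynamical agents too. Static agents with exact measurements have $\Delta_i=0$.

\begin{assum}[Measurements]\label{as:meas}
For each $i\in\mathcal I$, $y_i=J_i(u)+\Delta_i(t)$, where $\Delta_i$ is locally Lipschitz, $|\Delta_i|\le\bar\Delta$ for a given $\bar\Delta$, and $\limsup_{t\to\infty}|\Delta_i(t)|\le a^2$.
\end{assum}

\begin{thm}[Safe v-GNE learning]\label{thm:1}
Let the Standing Assumptions and Assumption~\ref{as:meas} hold, and fix any $K,\rho>0$. There exist $C,\bar a>0$ such that, for all $a,\sigma\in(0,\bar a]$ and every compact set $\mathcal K$ of admissible states, there is $\bar\gamma>0$ for which \eqref{eq:law}--\eqref{eq:est} has the following properties whenever $\gamma\le\bar\gamma$ and $\gamma_0\ge\sqrt\gamma$.
\begin{itemize}
\item[(i)] Every solution satisfies $u(t)\in\Omega$ for all $t\ge0$ and
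\[
\limsup_{t\to\infty}\n{u(t)-u^*}\le C(\sqrt a+\sigma).
\]
\item[(ii)] Every solution from $\mathcal K$ satisfies, for all $t\ge0$,
\[
Au(t)-b\le e^{-t/2}(Au(0)-b)+\frac{C}{\sqrt{\gamma\gamma_0}}\mathbf 1 .
\]
\item[(iii)] For each $\varepsilon>0$ there is $\bar k$, independent of $\gamma$, such that, if $\gamma\gamma_0\ge\bar k$, every solution from $\mathcal K$ with $Au(0)\le b-\varepsilon\mathbf 1$ satisfies $Au(t)<b$ for all $t\ge0$.
\end{itemize}
\end{thm}
\begin{pf}
See Appendix A. \hfill$\blacksquare$
\end{pf}

\begin{rem}
For an intuition, write \eqref{eq:dual} as $\dot\lambda=\max\{-\lambda,\gamma_0(Au-b+2A\dot u)\}$. A large gain lets the price rise quickly, but it never falls faster than $e^{-t}$. To cancel the dither, the price would have to oscillate with an amplitude of order $a/\gamma$, which it cannot do around a moderate mean. Instead, it reacts to the peaks of $Au-b+2A\dot u$ and pushes the agents inward until their dither fits in $\mathcal U$.
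\end{rem}

\subsection{Dynamical agents}

Let now $\epsilon\dot x_i=f_i(x_i,u_i)$ and $y_i=h_i(x)$, with $\epsilon>0$ and $x\coloneqq\col((x_i)_{i\in\mathcal I})$.

\begin{assum}[Stable agents]\label{as:dyn}
The maps $f_i$, $h_i$ are locally Lipschitz, and $x_i$ stays in a compact set $\mathcal X_i$ for all inputs in $\Omega_i$. There are $C^1$ maps $\pi_i$ with $J_i(u)=h_i(\col((\pi_j(u_j))_{j\in\mathcal I}))$. With $\tilde x_i\coloneqq x_i-\pi_i(u_i)$, there are $C^1$ functions $V_i(\tilde x_i,u_i)$ and $\kappa_1,\dots,\kappa_4>0$ such that, on $\mathcal X_i\times\Omega_i$,
\begin{gather*}
\kappa_1\n{\tilde x_i}^2\le V_i\le\kappa_2\n{\tilde x_i}^2,\qquad \n{\nabla V_i}\le\kappa_3\n{\tilde x_i},\\
\nabla_{\tilde x_i}V_i^\top f_i(x_i,u_i)\le-\kappa_4\n{\tilde x_i}^2 .
\end{gather*}
\end{assum}

\begin{cor}[Safe dynamic learning]
Under the Standing Assumptions and Assumption~\ref{as:dyn}, there is $\bar\epsilon>0$, independent of all gains, such that the conclusions of Theorem~\ref{thm:1} hold for $\epsilon\le\bar\epsilon a^2$.
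\end{cor}
\begin{pf}
By \eqref{eq:primal}, $u\in\Omega$ and $\n{\dot u}\le\operatorname{diam}\Omega$ for all gains. Hence $\dot V_i\le-\kappa_4\n{\tilde x_i}^2/\epsilon+O(\n{\tilde x_i})$, so $\limsup\n{\tilde x_i}=O(\epsilon)$. The error $\Delta_i=h_i(x)-J_i(u)$ is bounded by compactness and is $O(\max_j\n{\tilde x_j})$. Thus, Assumption~\ref{as:meas} holds. \hfill$\blacksquare$
\end{pf}

\section{Social optimum learning with a weak dither}

\subsection{General games}

From now on, $y_i=J_i(u)$ and $A$ has full row rank. We fix the loop gain $k$ and let the amplitude be $a=\alpha\gamma$. While the projections in \eqref{eq:law} are inactive and $\hat\theta^1$ is constant, the transfer matrix from the dither to $\dot u$ is
\[
G_k(s)\coloneqq I-A^\top\Big(AA^\top+\frac{s^2}{k(1+2s)}I\Big)^{-1}A .
\]
Let $G_{k,j}$ be the $j$th column of $G_k(\mathrm i\omega_j)$, let $\mathsf H$ denote conjugate transposition, and define the covariance
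\begin{equation}\label{eq:R}
R^k\coloneqq\sum_{j=1}^m\frac{\operatorname{Re}\big(G_{k,j}G_{k,j}^{\mathsf H}\big)}{2(K^2+\omega_j^2)},
\end{equation}
with blocks $R^k_{ij}\in\R^{m_i\times m_j}$. The \emph{conjectural pseudo-gradient} $F^k$ has the components
\begin{equation}\label{eq:Fk}
F^k_i\coloneqq\nabla_{u_i}J_i+(R^k_{ii})^{-1}\sum_{j\in\mathcal I\setminus\{i\}}R^k_{ij}\nabla_{u_j}J_i .
\end{equation}
This is the gradient of an agent who expects agent $j$ to answer a move $du_i$ with the move $R^k_{ji}(R^k_{ii})^{-1}du_i$. For $A\bar u=b$ and $d>0$, we denote a disc in the binding face by
\[
\mathcal D(\bar u,d)\coloneqq\{u\mid Au=b,\ \n{u-\bar u}\le d\}.
\]

\begin{assum}[Binding face]\label{as:face}
The blocks $R^k_{ii}$ are positive definite. There are $\mu_k>0$ and a disc $\mathcal D(u^k,d)\subset\operatorname{int}\Omega$ on which
\begin{subequations}
\begin{gather}
\lambda^k(u)\coloneqq-(AA^\top)^{-1}AF^k(u)>0,\label{eq:pos}\\
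(u-u^k)^\top F^k(u)\ge\mu_k\n{u-u^k}^2.\label{eq:mon}
\end{gather}
\end{subequations}
\end{assum}

These conditions imply $F^k(u^k)+A^\top\lambda^k(u^k)=0$. In other words, $u^k$ satisfies the KKT conditions of the game, with strict complementarity and with $F^k$ in place of $F$.

\begin{thm}[Conjectural learning]\label{thm:2}
Let the Standing Assumptions and Assumption~\ref{as:face} hold for given $K,k>0$, and let $d_0\in(0,d)$. For every sufficiently small $\alpha>0$, there are $C,\bar\rho>0$ with the following property. If $\rho,\sigma\in(0,\bar\rho]$, $\gamma$ is small enough (depending on $\rho,\sigma$), $a=\alpha\gamma$ and $\gamma_0=k/\gamma$, then there is an open set $\mathcal O$ of admissible states such that:
\begin{itemize}
\item[(i)] each point of $\mathcal D(u^k,d_0)$ is within $C\gamma$ of the decision component of a state in $\mathcal O$;
\item[(ii)] every solution of \eqref{eq:law}--\eqref{eq:est} from $\mathcal O$ satisfies $\n{Au(t)-b}\le C\gamma$ for all $t\ge0$, and
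\[
\limsup_{t\to\infty}\n{u(t)-u^k}\le C(\rho+\sigma);
\]
\item[(iii)] along these solutions, the PE assumption of \cite{KG} holds: for each $i$, $\int_t^{t+2T}c_ic_i^\top d\tau$ is positive definite, uniformly in $t\ge0$.
\end{itemize}
\end{thm}
\begin{pf}
See Appendix B. \hfill$\blacksquare$
\end{pf}

\begin{rem}
The cost values on the face $Au=b$ do not determine the v-GNE, whichever estimator is used. Indeed, adding an agent-specific linear function of $Au-b$ to each $J_i$ leaves these values unchanged, but in general moves $u^*$.
\end{rem}

\subsection{Aggregative games}

We next identify $u^k$ for large $k$ when the agents interact through the constrained quantity $Au$. Let $A_{-i}$ be the matrix $A$ without the columns of agent $i$.

\begin{assum}[Aggregative game]\label{as:agg}\hfill
\begin{itemize}
\item[(a)] For each $i\in\mathcal I$, $A_{-i}$ has full row rank and $J_i(u)=\bar J_i(u_i,Au)$ for a $C^2$ function $\bar J_i$.
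\item[(b)] The social cost $J$ is strongly convex on $\Omega$, and the social optimum $\us$ satisfies $A\us=b$.
\item[(c)] With $F^\infty(u)\coloneqq\col((\nabla_1\bar J_i(u_i,Au))_{i\in\mathcal I})$, it holds that $\lambda^\infty\coloneqq-(AA^\top)^{-1}AF^\infty>0$ on a disc $\mathcal D(\us,d)\subset\operatorname{int}\Omega$.
\end{itemize}
\end{assum}

Here, $\nabla_1$ and $\nabla_2$ are the gradients in the two arguments, and $F^\infty$ is the operator that defines the Wardrop equilibrium \cite{Pac}. If every $A_{-i}$ is square and invertible, then (a) holds for \emph{arbitrary} costs, because $(u_i,Au)$ determines $u$. An example is given by scalar agents with difference constraints along a spanning tree. If $\lambda^{\mathrm s}$ is the multiplier of the social problem and $\us\in\operatorname{int}\Omega$, then $\lambda^\infty(\us)=\lambda^{\mathrm s}+\sum_i\nabla_2\bar J_i(\us_i,b)$. Hence, (c) holds for some $d$ if $\lambda^{\mathrm s}>0$ and the costs are nondecreasing in the aggregate.

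\begin{thm}[v-GNE or social optimum]\label{thm:3}
Let the Standing Assumptions and Assumption~\ref{as:agg} hold, and let $K,\varepsilon>0$ and $d_0\in(0,d)$. For every sufficiently large $k$, Assumption~\ref{as:face} holds at a point $u^k=\us+O(1/k)$. Furthermore, there exist $\rho,\sigma,a_1,\alpha>0$ such that, for all small enough $\gamma$ and $\gamma_0=k/\gamma$:
\begin{itemize}
\item[(i)] if $a=a_1$, every solution of \eqref{eq:law}--\eqref{eq:est} satisfies
\[
\limsup_{t\to\infty}\n{u(t)-u^*}\le\varepsilon;
\]
\item[(ii)] if $a=\alpha\gamma$, all solutions from an open set of admissible states satisfy
\[
\limsup_{t\to\infty}\n{u(t)-\us}\le\varepsilon,
\]
and each point of $\mathcal D(\us,d_0)$ is within $O(\gamma)$ of the initial decision of such a solution.
\end{itemize}
\end{thm}
\begin{pf}
See Appendix C. \hfill$\blacksquare$
\end{pf}

In case (ii), the coordinator holds the aggregate almost constant. The agents never observe their influence on it, so they behave as price takers, even if there are only two of them. This does not contradict the results of \cite{KG}, where $k$ is small.

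\section{Illustrative applications}

Both examples can be solved in closed form.

\subsection{Connectivity control}

We adapt the robotic example of \cite{KG} to two robots on a line, with sources at $-3$ and $3$. Only the first robot pays for the link:
\[
J_1=(u_1+3)^2+(u_2-u_1)^2,\qquad J_2=(u_2-3)^2 .
\]
Let $\Omega_i=[-5,5]$, $(\omega_1,\omega_2)=(1,2)$, and impose $u_2-u_1\le1$. The Standing Assumptions hold, and
\[
u^*=(0,1),\quad\lambda^*=4,\qquad \us=(-\tfrac12,\tfrac12),\quad\lambda^{\mathrm s}=3 .
\]
Since $\lambda^\infty=5$ on the whole face, Theorem~\ref{thm:3} applies with $d=2$ and $d_0=1$. We note that $u^*\in\mathcal D(\us,1)$. With the weak dither, there are therefore solutions that start within $O(\gamma)$ of the v-GNE, leave it, and settle near the social optimum. Along them, the second robot raises its own cost from about $4$ to about $6.25$.

\subsection{Demand-side management}

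Let $N\ge2$ consumers share a feeder, $\sum_ju_j\le b$ with $b>0$, and pay a unit price equal to the total load:
\[
J_i=\tfrac\beta2u_i^2-p_iu_i+u_i\textstyle\sum_ju_j,\qquad\beta>0 .
\]
Suppose that the mean $\bar p$ of the $p_i$ exceeds $(2+\beta/N)b$ and that the local constraints are loose. Then $\lambda^\infty=\bar p-(1+\beta/N)b>0$ on the face, Assumption~\ref{as:agg} holds, and
\[
u_i^*=\frac bN+\frac{p_i-\bar p}{\beta+1},\qquad \us_i=\frac bN+\frac{p_i-\bar p}{\beta}.
\]
The social costs at these two points differ by $\sum_i(p_i-\bar p)^2/(2\beta(\beta+1)^2)$.

\section{Conclusion}

Under a high-gain coordinator, the dither amplitude affects which point the agents learn, and not only how accurately they learn it. A small dither that dominates the step size yields the v-GNE, globally and, from a strictly feasible start, without constraint violations. A weak dither is absorbed by the price and, in the aggregative games considered here, can yield the social optimum. The latter result is local in the multiplier, in the estimator states and in the distance from the binding face. We have not described intermediate ratios $a/\gamma$, and our thresholds on the gains are not explicit.

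\begin{thebibliography}{99}

\bibitem{AC} A. Allibhoy and J. Cort\'es. Anytime solvers for variational inequalities: the (recursive) safe monotone flows. arXiv:2311.09527.

\bibitem{BFW} J. Baek, V. F. Farias and F. Wu. Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064.

\bibitem{FK} F. Facchinei and C. Kanzow. Generalized Nash equilibrium problems. \emph{Annals of Operations Research}, 175, 2010.

\bibitem{FKM} A. D. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{Proc. SODA}, 2005.

\bibitem{FL} U. Forssell and L. Ljung. Closed-loop identification revisited. \emph{Automatica}, 35, 1999.

\bibitem{FKB} P. Frihauf, M. Krsti\'c and T. Ba\c{s}ar. Nash equilibrium seeking in noncooperative games. \emph{IEEE Trans. Automatic Control}, 57, 2012.

\bibitem{Fuk} M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. \emph{Mathematical Programming}, 53, 1992.

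\bibitem{GD} M. Guay and D. Dochain. A proportional-integral extremum-seeking controller design technique. \emph{Automatica}, 77, 2017.

\bibitem{KG} S. Krila\v{s}evi\'c and S. Grammatico. Learning generalized Nash equilibria in multi-agent dynamical systems via extremum seeking control. arXiv:2007.11437.

\bibitem{KG2} S. Krila\v{s}evi\'c and S. Grammatico. Learning generalized Nash equilibria in monotone games: a hybrid adaptive extremum seeking control approach. \emph{Automatica}, 151, 2023.

\bibitem{Kul} A. A. Kulkarni. The efficiency of generalized Nash and variational equilibria. arXiv:1908.00702.

\bibitem{LW} B. Light and W. Wang. Conjectural variations in competitive dynamic pricing: a learning foundation via experimentation design and feedback structure. arXiv:2602.12888.

\bibitem{MLP} Y. Meng, W. Li and L. Pavel. Safe distributed generalized Nash equilibrium seeking via control barrier functions. arXiv:2608.24077.

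\bibitem{Pac} D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros. Nash and Wardrop equilibria in aggregative games with coupling constraints. \emph{IEEE Trans. Automatic Control}, 64, 2019.

\bibitem{Tang} M. Tang, U. Javed, X. Chen, M. Krsti\'c and J. I. Poveda. Deception in Nash equilibrium seeking. Preprint, 2024.

\bibitem{TK} T. Tatarenko and M. Kamgarpour. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112.

\bibitem{WCS} A. Williams, J. Cort\'es and A. Scheinker. Generalized multi-constraint extremum seeking. arXiv:2510.06403.

\bibitem{XLW} Y. Xia, H. Leung and J. Wang. A projection neural network and its application to constrained optimization problems. \emph{IEEE Trans. Circuits and Systems I}, 49, 2002.

\bibitem{XCW} F. Xiao, X. Cai and B. Wei. A distributed generalized Nash equilibrium seeking algorithm based on extremum seeking control. arXiv:2201.11003.

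\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:1}}

\emph{Outline of the proof:} Let $v\coloneqq\dot u-a\delta$ be the deviation of the velocity from the dither. We first bound the estimation error in terms of $v$. We then construct a Lyapunov function that dissipates the constraint forces, and hence $v$, at a rate of order $a$, whatever $\gamma_0$ is. Since the estimation error enters with the factor $\gamma$, this dissipation absorbs it.

Constants denoted by $C$ depend only on the game, $\delta$, $K$ and $\rho$. Constants denoted by $M$ may also depend on $a$, $\sigma$, $\mathcal K$ and $\bar\Delta$. Both may change from line to line, and \emph{neither depends on $\gamma$ or $\gamma_0$}. We take $a,\sigma,\gamma\le1$, and we use $\gamma^2/k\le\sqrt\gamma$. Derivatives of locally Lipschitz signals are meant almost everywhere. Auxiliary symbols are local to each appendix.

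\emph{A priori bounds:} By \eqref{eq:primal}, $u(t)$ is a weighted average of $u(0)$ and of the past values of $p\coloneqq u+\dot u\in\Omega$. So $u\in\Omega$ and $\n{\dot u}\le C$. Likewise, $\lambda\ge0$, and $\lambda$ grows at most linearly. By \eqref{eq:reg}, the signals $\varphi_i$, $z_i-y_i/a$, $S_i$ and $S_i\vartheta_i$ are outputs of stable filters with bounded inputs, and $S_i(t)\succeq e^{-\rho t}S_i(0)+(1-e^{-\rho t})\sigma a^2I$. Hence, solutions exist for all times, and those from $\mathcal K$ satisfy
\begin{equation}\label{eq:apriori}
\n{\varphi_i}+|z_i|+\n{\vartheta_i}+\n{\dot\vartheta_i}\le M .
\end{equation}
The filters forget their initial states, so we can choose $M$ such that every other solution satisfies \eqref{eq:apriori} after a finite time. In the proof of (i), we move the time origin beyond that time by a multiple of $T$.

\emph{Parameter estimation term:} Let $\kappa\coloneqq\frac12\min\{K,\rho\}$ and
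\[
\dot\zeta=-\kappa\zeta+\n v,\qquad\zeta(0)=0,
\]
so that $0\le\zeta\le C$. We write $X\lesssim\tau$ if $\n{X(t)}\le C\tau+M\zeta(t)+o(1)$ as $t\to\infty$. By variation of constants, if $\dot X=-\beta X+U$ with $\beta\in\{K,\rho\}$, then
\begin{equation}\label{eq:rule}
\n U\le C\tau+M(\n v+\zeta)+o(1)\ \Rightarrow\ X\lesssim\tau .
\end{equation}
Let $\phi$, $\bar S_i$ and $\Pi_i$ be the periodic solutions of
\begin{gather*}
\dot\phi=-K\phi+\delta,\qquad\psi_i\coloneqq\col(1/K,\phi_i),\\
\dot{\bar S}_i=\rho(\psi_i\psi_i^\top-\bar S_i),\qquad\dot\Pi_i=\rho(\psi_i\phi^\top-\Pi_i).
\end{gather*}
The entries of $\psi_i$ are linearly independent functions, so $\bar S_i\succ0$ and $\n{\bar S_i^{-1}}\le C$. We apply \eqref{eq:rule} four times, using \eqref{eq:reg} and \eqref{eq:apriori}.
\begin{itemize}
\item For $X=\varphi_i-\psi_i$, the input is $\col(0,v_i/a)$. Thus, $\varphi_i-\psi_i\lesssim0$.
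\item For $X=z_i-\Delta_i/a-\phi^\top\nabla J_i(u)$, the input is $(\nabla J_i^\top v-K\Delta_i)/a-\phi^\top\nabla^2J_i\,(a\delta+v)$. Thus, $z_i-\phi^\top\nabla J_i\lesssim a$.
\item For $X=S_i-\bar S_i$, the input is $\rho(\varphi_i\varphi_i^\top-\psi_i\psi_i^\top+\sigma\diag(a^2,I))$. Thus, $S_i-\bar S_i\lesssim\sigma$.
\item For $X=S_i\vartheta_i-\Pi_i\nabla J_i(u)$, the input is $\rho(\varphi_i-\psi_i)z_i+\rho\psi_i(z_i-\phi^\top\nabla J_i)-\Pi_i\nabla^2J_i\,(a\delta+v)$. Thus, $S_i\vartheta_i-\Pi_i\nabla J_i\lesssim a$.
\end{itemize}
Let $\bar\vartheta_i\coloneqq\bar S_i^{-1}\Pi_i\nabla J_i(u)$, so that $\n{\bar\vartheta_i}\le C$ and
\[
\bar S_i(\vartheta_i-\bar\vartheta_i)=(S_i\vartheta_i-\Pi_i\nabla J_i)-(S_i-\bar S_i)\vartheta_i .
\]
The norm of the last term is at most $C\sigma(\n{\vartheta_i-\bar\vartheta_i}+1)+M\zeta+o(1)$. For small $\bar a$, it follows that $\vartheta_i-\bar\vartheta_i\lesssim a+\sigma$.

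The columns of $\Pi_i$ that belong to agent $i$ are the last $m_i$ columns of $\bar S_i$. Therefore, $[0\ I]\bar\vartheta_i=\nabla_{u_i}J_i+\mathcal E_i(t)\nabla_{u_{-i}}J_i$, where
\begin{align*}
\mathcal E_i(t)&\coloneqq\int_0^\infty\rho e^{-\rho s}P_{i,s}(t)\,\phi_{-i}(t-s)^\top ds,\\
P_{i,s}(t)&\coloneqq[0\ I]\bar S_i(t)^{-1}\psi_i(t-s).
\end{align*}
Let $D\coloneqq\diag(1,-I)$. A time shift by $\pi/\bar\omega_i$ maps $\psi_i$ to $D\psi_i$ and $\bar S_i$ to $D\bar S_iD$, so it changes the sign of $P_{i,s}$. Hence, the Fourier series of $P_{i,s}$ contains only odd multiples of $\bar\omega_i$. By Standing Assumption~\ref{as:dither}, $\phi_{-i}$ contains none of them, and $\langle\mathcal E_i\rangle=0$. Consequently, the function
\[
E(t,u)\coloneqq\col\Big(\big(\textstyle\int_0^t\mathcal E_i(s)ds\;\nabla_{u_{-i}}J_i(u)\big)_{i\in\mathcal I}\Big)
\]
is periodic in $t$, satisfies $\n E+\n{\partial_uE}\le C$ on $\R\times\Omega$, and
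\begin{equation}\label{eq:esterr}
\hat\theta^1-F(u)-\partial_tE(t,u)\lesssim a+\sigma .
\end{equation}

\emph{Primal-dual term:} Let $\nu\coloneqq\gamma\lambda$, $g\coloneqq Au-b$ and
\begin{equation}\label{eq:n}
n\coloneqq-v-A^\top\nu-\gamma\hat\theta^1,\qquad\chi\coloneqq\n n+\n\nu ,
\end{equation}
so that
\begin{equation}\label{eq:v}
\n v\le C\chi+\gamma M .
\end{equation}
By \eqref{eq:primal}, $n$ belongs to the normal cone of $\Omega$ at $p$. Since $s\mapsto n(t)^\top p(s)$ is maximal at $s=t$, we have
\begin{equation}\label{eq:normal}
n^\top(p-u)\ge0,\qquad n^\top\dot p=0 .
\end{equation}
By \eqref{eq:dual}, $\dot\nu=\max\{-\nu,k(g+2\dot g)\}$. In each entry, either $k(g+2\dot g)-\dot\nu$ vanishes, or both this quantity and $\nu+2\dot\nu=-\nu$ are nonpositive. Thus,
\begin{equation}\label{eq:dualineq}
(\nu+2\dot\nu)^\top(g+2\dot g)\ge\frac{(\nu+2\dot\nu)^\top\dot\nu}{k}\ge\frac{d}{dt}\frac{\n\nu^2}{2k}.
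\end{equation}
Moreover, $\ug\coloneqq g-\nu/(2k)$ satisfies
\begin{equation}\label{eq:barrier}
2\dot{\ug}\le-g\le-\ug .
\end{equation}

We compare $u$ with a dithered motion around a point moved inward, as is customary in bandit optimization \cite{FKM}. Here, the shift is used in the analysis only. Let
\begin{gather*}
r(t)\coloneqq u^*+C_1a(u^\circ-u^*)-a\col\big((\omega_j^{-1}\cos\omega_jt)_{j}\big),\\
r_1\coloneqq r+2\dot r,\qquad r_2\coloneqq r_1-2\dot r_1 ,
\end{gather*}
so that $\dot r=a\delta$. For $C_1$ large and $\bar a\le1/C_1$, convexity gives
\begin{equation}\label{eq:margin}
r_l+a\mathbb B\subset\Omega,\qquad b-Ar_l\ge a\mathbf 1,\qquad l=1,2 .
\end{equation}
Define $\tilde u\coloneqq u-r$ and $\xi\coloneqq\tilde u+2v$. Then $\dot{\tilde u}=v$, $\n\xi\le C$, and
\begin{align*}
\xi&=(p-r_1)+(p-u),\\
\xi-2\dot\xi&=(p-r_2)+3(p-u)-4\dot p,\\
A\xi&=(g+2\dot g)+(b-Ar_1).
\end{align*}
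By \eqref{eq:normal} and \eqref{eq:margin}, both $n^\top\xi$ and $n^\top(\xi-2\dot\xi)$ are at least $a\n n$. Together with \eqref{eq:dualineq}, this yields
\begin{align*}
\xi^\top(n+2\dot n)&=\tfrac{d}{dt}(2n^\top\xi)+n^\top(\xi-2\dot\xi)\\
&\ge\tfrac{d}{dt}(2n^\top\xi)+a\n n,\\
(A\xi)^\top(\nu+2\dot\nu)&\ge\tfrac{d}{dt}\Big(\tfrac{\n\nu^2}{2k}+2\nu^\top(b-Ar_1)\Big)\\
&\quad+\nu^\top(b-Ar_2),
\end{align*}
where the last term is at least $a\n\nu$. Applying $1+2\frac{d}{dt}$ to the definition of $n$ gives
\[
\dot\xi+(n+2\dot n)+A^\top(\nu+2\dot\nu)+\gamma(\hat\theta^1+2\dot{\hat\theta}^1)=0 .
\]
We multiply this identity by $\xi^\top$ and note that
\[
\xi^\top(\hat\theta^1+2\dot{\hat\theta}^1)=\tilde u^\top\hat\theta^1+\tfrac{d}{dt}(2\tilde u^\top\hat\theta^1)+4v^\top\dot{\hat\theta}^1 .
\]
Finally, we add $\frac{d}{dt}(2\gamma\lambda^{*\top}\ug)\le-\gamma\lambda^{*\top}g$, which follows from \eqref{eq:barrier}. We obtain that the function
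\begin{align*}
V\coloneqq{}&\tfrac12\n\xi^2+\tfrac1{2k}\n{\nu-\gamma\lambda^*}^2+2n^\top\xi\\
&+2\nu^\top(b-Ar_1)+2\gamma(\tilde u^\top\hat\theta^1+\lambda^{*\top}g)
\end{align*}
satisfies
\begin{equation}\label{eq:Vdot}
\dot V\le-a\chi-\gamma(\tilde u^\top\hat\theta^1+\lambda^{*\top}g)+\gamma M\n v .
\end{equation}
Its terms in $n$ play the role of the gap function \cite{Fuk} in the analysis of projection dynamics \cite{XLW}. By \eqref{eq:margin}, we also have
\begin{equation}\label{eq:Vbound}
-\gamma M\le V-\frac{\n\xi^2}{2}-\frac{\n{\nu-\gamma\lambda^*}^2}{2k}\le C\chi+\gamma M .
\end{equation}

\emph{Complete Lyapunov function:} Let $\varepsilon_0\coloneqq a+\sigma^2$ and
\[
W\coloneqq V+\gamma\tilde u^\top E(t,u)+\gamma M_1\zeta ,
\]
so that $|W-V|\le\gamma M$. We have $\frac{d}{dt}(\tilde u^\top E)\le\tilde u^\top\partial_tE+C(a+\n v)$. Since $\n{r-u^*}\le Ca$, inequality \eqref{eq:kkt} gives $\tilde u^\top F(u)+\lambda^{*\top}g\ge\mu\n{\tilde u}^2-Ca$. Then, by \eqref{eq:esterr} and Young's inequality,
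\begin{multline*}
\tilde u^\top(\hat\theta^1-\partial_tE)+\lambda^{*\top}g\\
\ge\tfrac\mu2\n{\tilde u}^2-C\varepsilon_0-M_2\zeta-o(1)
\end{multline*}
for some $M_2$. We choose $M_1\coloneqq M_2/\kappa$, which cancels the term in $\zeta$. By \eqref{eq:v} and \eqref{eq:Vdot}, for small $\bar\gamma$ and all large $t$,
\[
\dot W\le-\tfrac a2\chi-\tfrac{\gamma\mu}2\n{\tilde u}^2+\gamma C\varepsilon_0 .
\]
Suppose that the right-hand side exceeds $-\gamma\varepsilon_0$. Then $\n{\tilde u}^2\le C\varepsilon_0$ and $\chi\le\gamma M$, hence $\n v\le\gamma M$. By \eqref{eq:Vbound},
\[
W\le C\varepsilon_0+M(\gamma+\gamma^2/k)\le C_2\varepsilon_0
\]
for some $C_2$, provided that $\bar\gamma$ is small. So $W$ decreases at a rate of at least $\gamma\varepsilon_0$ while it exceeds $C_2\varepsilon_0$, and eventually $W\le C_2\varepsilon_0$. By \eqref{eq:Vbound}, $\limsup\n\xi^2\le C\varepsilon_0$. Since $2\dot{\tilde u}=-\tilde u+\xi$, the same bound holds for $\tilde u$. This proves (i).

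\emph{Constraint satisfaction:} Let the solution start in $\mathcal K$. By \eqref{eq:apriori}, \eqref{eq:v} and \eqref{eq:Vdot},
\begin{equation}\label{eq:Vcrude}
\dot V\le-\tfrac a2\chi+\gamma M\qquad\text{for }t\ge0 .
\end{equation}
If the right-hand side is nonnegative, then $\chi\le\gamma M$, and \eqref{eq:Vbound} gives $V\le C$ for small $\bar\gamma$. Also $V(0)\le C$, because $\n{\nu(0)}\le\gamma M$ and $\n{n(0)}\le C$. Therefore, $-1\le V\le C$ at all times. By \eqref{eq:Vbound} and $\gamma\le\sqrt k$, we get $\n\nu\le C\sqrt k$, hence
\begin{equation}\label{eq:gap}
\ug\le g\le\ug+Ck^{-1/2}\mathbf 1 .
\end{equation}
By \eqref{eq:barrier}, $e^{t/2}\ug(t)$ is nonincreasing, and (ii) follows.

For (iii), let $L$ be a positive multiple of $T$ and let $\mathcal T\subset[0,\infty)$ be any closed interval of length $L$. Integration of \eqref{eq:Vcrude} and \eqref{eq:v} gives $\int_{\mathcal T}\n v\,dt\le M+\gamma ML$. Fix a row $j$ and let $\beta\coloneqq(A\delta)_j$, so that $\langle\beta^2\rangle>0$ and $\dot g_j=a\beta+(Av)_j$. Integrating by parts,
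\[
CL\max_{\mathcal T}|g_j|\ge\int_{\mathcal T}\beta\dot g_j\,dt\ge aL\langle\beta^2\rangle-M-\gamma ML .
\]
We take $L$ large and $\bar\gamma$ small, and obtain $\max_{\mathcal T}|g_j|\ge\varepsilon_1$, where $L$ and $\varepsilon_1>0$ do not depend on $\mathcal T$, $j$, $\gamma$ or $\gamma_0$. For large $k$, (ii) excludes $g_j\ge\varepsilon_1$. Thus, every such interval contains a time at which $\ug_j\le g_j\le-\varepsilon_1$. Since $\ug_j(0)\le-\varepsilon$ and $e^{t/2}\ug_j$ is nonincreasing,
\[
\ug_j(t)\le-e^{-L/2}\min\{\varepsilon,\varepsilon_1\}\qquad\text{for all }t\ge0 .
\]
By \eqref{eq:gap}, $g_j(t)<0$ for all $t\ge0$ if $\bar k$ is large enough. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:2}}

\emph{Outline of the proof:} We remove the projections and study the period map of the resulting smooth system, which has three time scales. At the end, we check that the projections are inactive along the solutions found.

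Let the columns of $Z$ be an orthonormal basis of $\ker A$. We use the coordinates $w$ and $g\coloneqq(Au-b)/\gamma$, so that
\[
u=u^k+Zw+\gamma A^\top(AA^\top)^{-1}g .
\]
Without projections, \eqref{eq:law} reads as $\dot u=\gamma\xi$, with $\xi\coloneqq-\hat\theta^1-A^\top\lambda+\alpha\delta$, and
\begin{equation}\label{eq:smooth}
\dot w=\gamma Z^\top\xi,\qquad\dot g=A\xi,\qquad\dot\lambda=k(g+2A\xi).
\end{equation}
In \eqref{eq:reg}, we have $\dot u/a=\xi/\alpha$, $\dot y_i/a=\nabla J_i(u)^\top\xi/\alpha$ and
\[
\dot\vartheta_i=\rho S_i^{-1}\big(\varphi_iz_i-\varphi_i\varphi_i^\top\vartheta_i-\sigma\diag(\alpha^2\gamma^2,I)\vartheta_i\big).
\]
Let $X\coloneqq(S_i,\vartheta_i)_{i\in\mathcal I}$ and $Y\coloneqq(g,\lambda,(\varphi_i,z_i)_{i\in\mathcal I})$, and write $\dot X=\rho\,\Xi$. For $\rho,\gamma>0$, the variables $(w,X,Y)$ and the decoupled $\hat\eta_i$ are coordinates on the state space. For fixed $\alpha$, the vector field and $\Xi$ are $C^1$ in $(w,X,Y,\rho,\sigma,\gamma)$ wherever all $S_i\succ0$, including at $\rho=\sigma=\gamma=0$. Below, $C$ and $O(\cdot)$ are uniform in $\rho,\sigma,\gamma$ and $\n w\le d$.

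\emph{Fast variables:} Let $\rho=\sigma=\gamma=0$, so that $w$, $X$ and $u$ are constant. Then $Y$ obeys a linear equation with periodic forcing, whose matrix $H(w)$ is block triangular. Its eigenvalues are $-K$ and the roots of $s^2+2k\tau s+k\tau$, where $\tau>0$ ranges over the eigenvalues of $AA^\top$. So $H(w)$ is Hurwitz, and there is a unique periodic solution $Y^\circ(t;w,X)$. Solving \eqref{eq:smooth} at the frequencies $0$ and $\omega_j$, we find that along it
\begin{equation}\label{eq:orbit}
\begin{aligned}
\lambda&=-(AA^\top)^{-1}A\hat\theta^1+\alpha\tilde\lambda(t),\\
\varphi_i&=\col\big(1/K,\bar\phi_i+\phi_i(t)\big),\\
z_i&=\nabla J_i(u)^\top\big(\bar\phi+\phi(t)\big).
\end{aligned}
\end{equation}
Here, $\tilde\lambda$ is a trigonometric polynomial independent of $\alpha$, $w$ and $X$. The constant $\bar\phi$ equals $-ZZ^\top\hat\theta^1/(\alpha K)$, and $\phi$ is the periodic response of $G_k(s)/(s+K)$ to $\delta$. Since the frequencies are distinct, $\langle\phi\rangle=0$ and $\langle\phi\phi^\top\rangle=R^k$.

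\emph{Parameter estimation term:} Along \eqref{eq:orbit}, the matrix $Q_i\coloneqq\langle\varphi_i\varphi_i^\top\rangle$ depends only on $\hat\theta^1$. It is positive definite, because the Schur complement of its first entry is $R^k_{ii}$. The vector $\vartheta_i^{\mathrm{LS}}\coloneqq Q_i^{-1}\langle\varphi_iz_i\rangle$ solves a least-squares problem with an intercept. Its slope is therefore $\langle\phi_i\phi_i^\top\rangle^{-1}\langle\phi_iz_i\rangle$, which equals $F_i^k(u)$ by \eqref{eq:Fk} and \eqref{eq:orbit}. Its intercept depends only on $w$ and $\hat\theta^1$. The mean $\bar\Xi(w,X)$ of $\Xi$ has the components
\[
Q_i-S_i,\qquad S_i^{-1}Q_i(\vartheta_i^{\mathrm{LS}}-\vartheta_i).
\]
Hence, $\bar\Xi(w,\cdot)$ has a unique zero $X^\circ(w)$, which is $C^1$ in $w$ and at which
\begin{equation}\label{eq:slope}
\hat\theta^1=F^k(u^k+Zw).
\end{equation}
Order the variables as slopes, intercepts and matrices $S_i$. The Jacobian $B(w)\coloneqq\partial_X\bar\Xi(w,X^\circ(w))$ is then block triangular with diagonal blocks $-I$, so it is Hurwitz.

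Now keep $\gamma=0$ and let $\rho,\sigma$ be small. In the coordinates $P\coloneqq(X,\tilde Y)$, with $\tilde Y\coloneqq Y-Y^\circ(0;w,X)$, the period map has the form
\[
X^+=X+\rho\Psi_1,\qquad\tilde Y^+=\Psi_2,
\]
where $\Psi_1\coloneqq\int_0^T\Xi\,dt$ and $\Psi_2$ are $C^1$ in $(w,P,\rho,\sigma)$. At $\rho=\sigma=0$, we have $\Psi_2=e^{H(w)T}\tilde Y$, and $\Psi_1=T\bar\Xi$ if $\tilde Y=0$. The equations $\Psi_1=0$, $\Psi_2=\tilde Y$ thus have an invertible block triangular Jacobian at $(X^\circ(w),0)$. By the implicit function theorem and compactness, the period map has fixed points
\[
P^*(w)=(X^\circ(w),0)+O(\rho+\sigma),\qquad\n w\le d,
\]
of class $C^1$ in $w$. As $(\rho,\sigma)\to0$, its Jacobian at $P^*(w)$ is
\begin{equation}\label{eq:jac}
\begin{bmatrix}I+\rho(TB(w)+o(1))&O(\rho)\\ o(1)&e^{H(w)T}+o(1)\end{bmatrix}.
\end{equation}
Locally in $w$, choose norms and $\beta>0$ such that $\n{I+\rho TB}\le1-\beta\rho$ for small $\rho$ and $\n{e^{HT}}\le1-\beta$. Let $C_0\rho$ bound the upper right block. For small $\rho,\sigma>0$, the matrix \eqref{eq:jac} is a contraction in the norm $\n X+(2C_0/\beta)\rho\n{\tilde Y}$. By compactness, its spectral radius is less than one for all $\n w\le d$ and $\rho,\sigma\in(0,\bar\rho]$, if $\bar\rho$ is small.

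\emph{Slow variables:} Fix such $\rho,\sigma$ and some $d_1\in(d_0,d)$, and let $\gamma>0$. Let $(w_n,P_n)$ be the state at time $nT$. The discrete Lyapunov equation for \eqref{eq:jac} defines a norm $\n\cdot_w$, continuous in $w$, in which that matrix is a contraction. Set
\[
\varepsilon_n\coloneqq\n{P_n-P^*(w_n)}_{w_n}.
\]
The period map differs by $O(\gamma)$ from that for $\gamma=0$; in particular, $w_{n+1}-w_n=O(\gamma)$. Hence, there are $\kappa\in(0,1)$ and $\bar\varepsilon,M>0$, independent of $\gamma$, such that for small $\gamma$
\begin{equation}\label{eq:hyp}
\n{w_n}\le d_1,\qquad\varepsilon_n\le\bar\varepsilon
\end{equation}
implies $\varepsilon_{n+1}\le\kappa\varepsilon_n+M\gamma$. We reduce $\bar\varepsilon$ so that \eqref{eq:hyp} also implies $\n{P_n-P^*(w_n)}\le\rho$, and we take $\gamma\le\min\{\rho^2,(1-\kappa)\bar\varepsilon/M\}$.

Suppose that \eqref{eq:hyp} holds. Then $\varepsilon_{n+1}\le\bar\varepsilon$. On $[nT,(n+1)T]$, Lipschitz dependence on initial states and parameters gives
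\begin{equation}\label{eq:track}
\begin{aligned}
X(t)&=X^\circ(w_n)+O(\rho+\sigma),\\
Y(t)&=Y^\circ(t;w_n,X^\circ(w_n))+O(\rho+\sigma).
\end{aligned}
\end{equation}
Since $Z^\top A^\top=0$ and $\langle\delta\rangle=0$, equations \eqref{eq:smooth} and \eqref{eq:slope} yield
\[
w_{n+1}=w_n-\gamma TZ^\top F^k(u^k+Zw_n)+O(\gamma(\rho+\sigma)).
\]
By \eqref{eq:mon}, Young's inequality and $\gamma\le\rho^2$,
\[
\n{w_{n+1}}^2\le(1-\gamma T\mu_k)\n{w_n}^2+C\gamma(\rho+\sigma)^2 .
\]
For small $\bar\rho$, we get $\n{w_{n+1}}\le d_1$. Let $\mathcal O$ be the open set of initial states at which both inequalities in \eqref{eq:hyp} are strict. By induction, solutions from $\mathcal O$ satisfy \eqref{eq:hyp} for all $n$, and $\limsup\n{w_n}\le C(\rho+\sigma)$. By \eqref{eq:track}, $\n g\le C$. This gives (i) and (ii) for the smooth system. For small $\bar\rho$, \eqref{eq:track} also shows that the integral of $\varphi_i\varphi_i^\top$ over $[nT,(n+1)T]$ is at least $TQ_i/2$, with $Q_i$ evaluated at $X^\circ(w_n)$. Since $c_i=\Lambda_i\varphi_i$, (iii) follows.

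\emph{Inactivity of the projections:} The argument of the projection in \eqref{eq:primal} is $u+\gamma\xi$. It lies within $O(\gamma)$ of $\mathcal D(u^k,d)\subset\operatorname{int}\Omega$, and so does $u$. The argument of the projection in \eqref{eq:dual} is $\lambda+k(g+2A\xi)=\lambda+\dot\lambda$. By \eqref{eq:orbit}, \eqref{eq:slope} and \eqref{eq:track}, both $\lambda$ and $\lambda+\dot\lambda$ differ from $\lambda^k(u^k+Zw_n)$ by at most
\[
\alpha\max_t\big(\n{\tilde\lambda}+\n{\dot{\tilde\lambda}}\big)+C(\rho+\sigma).
\]
By \eqref{eq:pos}, they are positive if first $\alpha$ and then $\bar\rho$ are small. Thus, the states in $\mathcal O$ are admissible and, by uniqueness, the solutions above are those of \eqref{eq:law}--\eqref{eq:est}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:3}}

\emph{High-gain limit:} Let $Z$ be as in Appendix B, and let $Z_i$ collect its rows that belong to agent $i$. Since $A_{-i}$ has full row rank, every $u_i$ can be completed to a vector in $\ker A$. So $Z_i$ has full row rank. As $k\to\infty$, $G_k(\mathrm i\omega_j)=ZZ^\top+O(1/k)$. By \eqref{eq:R}, $R^k=R^\infty+O(1/k)$, where
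\[
R^\infty\coloneqq Z(Z^\top DZ)Z^\top,\quad D\coloneqq\diag\Big(\tfrac{1}{2(K^2+\omega_j^2)}\Big)_{j}.
\]
Hence, $R^\infty_{ii}=Z_i(Z^\top DZ)Z_i^\top\succ0$ and $R^\infty A^\top=0$. The gradient $\nabla J_i$ is the sum of $A^\top\nabla_2\bar J_i$ and of a vector whose only nonzero block is $\nabla_1\bar J_i$, in position $i$. With $R^\infty$ in place of $R^k$, formula \eqref{eq:Fk} therefore returns $\nabla_1\bar J_i$. As the coefficients in \eqref{eq:Fk} do not depend on $u$, we conclude that $F^k=F^\infty+O(1/k)$ in $C^1(\Omega)$.

\emph{Conjectural equilibrium:} Since $\nabla J=F^\infty+A^\top\sum_i\nabla_2\bar J_i$, we have
\[
Z^\top F^\infty(\us+Zw)=\nabla_wJ(\us+Zw).
\]
This map is strongly monotone on the ball $\n w\le d$ and vanishes at $w=0$. For large $k$, the map $w\mapsto Z^\top F^k(\us+Zw)$ is thus strongly monotone, uniformly in $k$, and is $O(1/k)$ at $w=0$. The solution $w^k$ of its variational inequality on the ball is then $O(1/k)$. So $w^k$ is interior, and it is a zero of the map. Let $u^k\coloneqq\us+Zw^k$, and fix $d_0<d'<d''<d$. For large $k$,
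\[
\mathcal D(\us,d_0)\subset\mathcal D(u^k,d')\subset\mathcal D(u^k,d'')\subset\mathcal D(\us,d).
\]
On $\mathcal D(u^k,d'')$, inequality \eqref{eq:mon} follows from strong monotonicity, and \eqref{eq:pos} from Assumption~\ref{as:agg}(c). Thus, Assumption~\ref{as:face} holds.

\emph{Choice of the parameters:} Let $k$ be so large that also $\n{u^k-\us}\le\varepsilon/2$. We apply Theorem~\ref{thm:2} with the radii $d'<d''$, and fix a sufficiently small $\alpha$ with its constants $C$, $\bar\rho$. We choose $\rho\le\min\{\bar\rho,\varepsilon/(4C)\}$. For this $\rho$, let $C'$, $\bar a$ be the constants of Theorem~\ref{thm:1}. We choose $a_1\le\bar a$ and $\sigma\le\min\{\bar a,\rho\}$ with $C'(\sqrt{a_1}+\sigma)\le\varepsilon$. For small $\gamma$, we have $\gamma_0=k/\gamma\ge\sqrt\gamma$. Theorem~\ref{thm:1} then gives (i), and Theorem~\ref{thm:2} gives (ii). \hfill$\blacksquare$

\end{document}
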